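# How Much Can a Random Vector Accelerate Gradient Descent? A Sharp Iterated-Logarithm Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Vector Accelerating (RVA), proposed by Deng, Song and Yang, adds to each gradient step a multiple of the gradient's projection on a Gaussian vector. We let this multiple be drawn independently at each step from an arbitrary law, and ask for the best almost-sure convergence rate. In dimension one, known results on random stepsizes give a speed-up of order $\sqrt\kappa$ over gradient descent, where $\kappa$ is the condition number. We prove that on quadratics in $\mathbb R^d$ with $k$ eigenvalue clusters, $2\le k\le d-2$, the optimal speed-up is
$$(\log\kappa)^{\Theta(\log^{(k)}\kappa)},$$
where $\log^{(k)}$ is the $k$-fold logarithm. Each additional cluster costs exactly one more logarithm. In particular, in every fixed dimension $d\ge4$, the best speed-up on all quadratics exceeds every power of $\log\kappa$ and falls below every power of $\kappa$.

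## 1 Introduction

**Gradient Descent and Random Stepsizes.** On a quadratic with condition number $\kappa$, gradient descent with a constant stepsize needs order $\kappa$ iterations to halve the error. If the inverse stepsizes are drawn independently from an arcsine law, order $\sqrt\kappa$ iterations suffice, almost surely in the long run [PZ11, Kal17, AP24]. Thus randomness alone can accelerate a method that has no momentum and no schedule.

**Accelerating with a Random Vector.** Deng, Song and Yang [DSY24] randomize the direction instead. Their method draws $v_t\sim\mathcal N(0,I_d)$ and uses it when it agrees with the gradient:
$$x_{t+1}=x_t-\alpha\nabla f(x_t)-G_t\,\frac{\max\{\langle\nabla f(x_t),v_t\rangle,0\}}{\|v_t\|^2}\,v_t. \tag{1}$$
They fix the gain at $G_t=2\alpha$ and state a constant-factor improvement. When $d=1$, however, (1) is a random stepsize rule, and a suitable random gain recovers the $\sqrt\kappa$ speed-up. This leads to the following question.

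> *With the best law for the gain, how much acceleration does a random vector provide in higher dimension?*

**An Iterated-Logarithm Hierarchy.** The answer depends on the number of curvature scales of the objective. With two scales the optimal speed-up is $(\log\kappa)^{\Theta(\log\log\kappa)}$, with three it is $(\log\kappa)^{\Theta(\log\log\log\kappa)}$, and so on. We give an explicit gain law attaining these orders and prove that no law does better.

**Where the Logarithms Come From.** A long step intended for a flat direction also displaces the iterate in the steep directions. This enlarges the gradient, and hence any long step that follows soon after. Each curvature scale amplifies the noise produced by the steeper ones, and roughly turns an amplification factor $A$ into $e^{A}$. Convergence requires the resulting tower of exponentials to stay below a power of $\log\kappa$.

## 2 Related Work

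The closest earlier work falls under two topics.

**Acceleration by Stepsizes.** The arcsine rule for quadratics appears in [PZ11, Kal17]. Altschuler and Parrilo [AP24] extend it to separable functions, and we adopt their almost-sure criterion. For general convex functions, see the silver schedule [AP25], the lower bound of [MC26], and the randomized schedules of [GSW27]. These works use scalar stepsizes. On a quadratic, scalar updates commute and the eigendirections do not interact. Our result is governed by that interaction.

**Random Directions and Multiplicative Noise.** Gaussian directions are standard in zeroth-order optimization [NS17], and their mean-square stability is studied in [SZL+26]. Kesten [Kes73] showed that contracting random linear recursions produce heavy tails, and [GSZ21, HM21, DM24] apply this to stochastic gradient descent. One level of our cascade is Kesten's mechanism, and we analyze it by the classical exponential change of measure. The new ingredients are the iteration across curvature scales and estimates that hold uniformly over all gain laws.

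## 3 Problem Definition

We minimize $f(x)=\frac12x^\top Hx$ on $\mathbb R^d$ with exact gradients.

**Definition 3.1 (Hessian class).** $\mathcal H_{d,k}(\kappa)$ is the set of symmetric $d\times d$ matrices whose spectrum lies in $[1/\kappa,1]$ and can be covered by $k$ intervals of the form $[\lambda,2\lambda]$.

The parameters of (1) are a stepsize $\alpha\ge0$ and a law $\nu$ on $[0,\infty)$. The gains $G_t\sim\nu$ are independent of each other and of the $v_t$, with $\mathbb E\log(1+G_t)<\infty$. The parameters may depend on $d,k,\kappa$, but not on $H$.

**Definition 3.2 (Rate and speed-up).** The pair $(\alpha,\nu)$ has *rate* $\rho>0$ on a class if, for every $H$ in the class and every $x_0$,
$$\limsup_{t\to\infty}\ t^{-1}\log\|x_t\|\le-\rho\quad\text{almost surely.}$$
The *optimal speed-up* $S_{d,k}(\kappa)$ is the supremum of $\kappa\rho$ over all pairs and their rates on $\mathcal H_{d,k}(\kappa)$.

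The best constant stepsize has $\kappa\rho=\Theta(1)$.

Put $u_t=v_t/\|v_t\|$. Since $u_tu_t^\top$ is even in $u_t$, the sign test in (1) acts as an independent fair coin. The iterates therefore have the same law as those of
$$x_{t+1}=(I-\alpha H-\beta_tu_tu_t^\top H)x_t, \tag{2}$$
where the $\beta_t$ are i.i.d. with law $\frac12\delta_0+\frac12\nu$, independent of the uniform unit vectors $u_t$. We work with (2) from now on.

A criterion based on $\mathbb E\|x_t\|$ would allow no acceleration. When $\mathbb E\beta<\infty$, the mean $\mathbb Ex_t$ follows gradient descent with the constant stepsize $\alpha+\mathbb E\beta/d$. Otherwise $\mathbb E\|x_1\|=\infty$.

## 4 A Cascade Analysis of Random Vector Accelerating

Section 4.1 limits what any gain law can do, Section 4.2 constructs a good law, and Section 4.3 combines the two. Throughout, $\Lambda=\log\kappa$, and $c,C$ are positive constants depending only on $d$.

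**Definition 4.1 (Effective stepsize).** We define
$$m(y)=\alpha+\mathbb E\min(\beta,y),\qquad\theta(\lambda)=\lambda\,m(1/\lambda),\qquad h(\ell)=\log m(e^\ell).$$

The quantity $\theta(\lambda)$ is the order of the contraction rate available at curvature $\lambda$. Since $m$ is nonnegative, concave and nondecreasing, $\theta$ is nondecreasing and $h$ is nondecreasing and $1$-Lipschitz.

### 4.1 In the Case of an Arbitrary Gain

The speed-up is at most $Ce^{h(\Lambda)}$, so we need to limit the growth of $h$.

**Lemma 4.2 (Informal version of Lemma B.6).** Let $2\le k\le d-2$, and suppose RVA has a positive rate on $\mathcal H_{d,k}(\kappa)$. While the slope of the convex minorant of $h$ changes by a small constant factor, the minorant rises by at most $C\log^{(k)}\kappa$.

Only slopes between $1/\Lambda$ and $1$ matter, so there are $O(\log\Lambda)$ such stretches.

### 4.2 In the Case of a Designed Gain

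**Definition 4.3 (Gain law).** Let $K=c_*\log^{(k)}\kappa$ for a small constant $c_*$. Let $r_0=\Lambda+2\sqrt\Lambda$ and $\bar\kappa=\kappa e^{\sqrt\Lambda}$. Take $\alpha=1/2$, and let $G$ have values in $\{0\}\cup(1,\bar\kappa]$ with
$$\Pr[G>y]=\frac{2K}{r_0\,y}\Big(1-\frac{\log y}{r_0}\Big)^{-K-1},\qquad1\le y<\bar\kappa.$$

**Lemma 4.4 (Informal version of Lemma C.3).** For this law, if the $j-1$ steepest clusters amplify the noise by at most $A\le\Lambda^{1/4}$, then the $j$ steepest amplify it by at most $e^{CKA}$.

### 4.3 Main Results

**Theorem 4.5 (Combination of Theorems B.7 and C.4).** For each $d$ there are $c,C,\kappa_0>0$ such that, for $2\le k\le d-2$ and $\kappa\ge\kappa_0$,
$$(\log\kappa)^{c\log^{(k)}\kappa}\le S_{d,k}(\kappa)\le(\log\kappa)^{C\log^{(k)}\kappa}.$$
The first inequality holds for all $2\le k\le d$.

## 5 Applications of the Analysis

**All Quadratics.** The class $\mathcal H_{d,d}(\kappa)$ contains every symmetric matrix with spectrum in $[1/\kappa,1]$, and $S_{d,d}\le S_{d,d-2}$. This gives the following.

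**Corollary 5.1.** For $d\ge4$ and large $\kappa$,
$$(\log\kappa)^{c\log^{(d)}\kappa}\le S_{d,d}(\kappa)\le(\log\kappa)^{C\log^{(d-2)}\kappa}.$$

**Random-Direction Descent.** The proof of the upper bound applies to (2) with any law of $\beta\ge0$ having a finite logarithmic moment, and it allows $\alpha=0$. Hence i.i.d. stepsizes cannot give Gaussian random-direction descent a polynomial speed-up in any fixed dimension $d\ge4$.

## 6 Discussion

### 6.1 Limitations

The theorem is asymptotic. Its threshold $\kappa_0$ is enormous, so we make no practical claim. The positive result concerns quadratics with exact gradients. For $k\in\{d-1,d\}$ our bounds do not match, and for $d\le3$ we prove no upper bound.

### 6.2 Future Works

We conjecture that Theorem 4.5 holds up to $k=d$. Our proof needs a three-dimensional flattest eigenspace, because it uses strict subharmonicity of $\log\|x\|$. The element-wise form of RVA in [DSY24] is not rotation invariant, and its optimal speed-up on non-diagonal Hessians is not settled here.

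## 7 Conclusion

A random vector with an i.i.d. gain accelerates gradient descent by an unbounded factor. On quadratics with $2\le k\le d-2$ curvature scales, the best factor is $(\log\kappa)^{\Theta(\log^{(k)}\kappa)}$.

# Appendix

**Roadmap.** Appendix A collects notation and standard facts. Appendix B bounds the speed-up of an arbitrary gain law. Appendix C analyzes the law of Definition 4.3.

## A Preliminary

### A.1 Notations

We write $g_t=Hx_t$ and $x_t=\Pi_tx_0$, and $x_{t,i}$ is the $i$-th coordinate of $x_t$. The relation $X\succeq Y$ means $\Pr[X\ge y]\ge\Pr[Y\ge y]$ for all $y$. Unnumbered constants may change from line to line. We always take $\kappa$ large in terms of $d$, and $o(1)$ refers to $\kappa\to\infty$.

### A.2 Facts

**Fact A.1 ([FK60]).** For a product $\Pi_t$ of i.i.d. matrices with $\mathbb E\log^+\|\Pi_1\|<\infty$, the sequence $t^{-1}\mathbb E\log\|\Pi_t\|$ has a limit in $[-\infty,\infty)$, and $t^{-1}\log\|\Pi_t\|$ converges to it almost surely.

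Applying Definition 3.2 to a basis, we see that rate $\rho$ implies $\limsup t^{-1}\mathbb E\log\|x_t\|\le-\rho$.

**Fact A.2.** Let $X=X_0+\sum_sD_s$ be a finite sum in a Euclidean space, where $X_0$ is deterministic and the $D_s$ are martingale differences with deterministic bounds $\|D_s\|\le a_s$. Then $\mathbb E\|X\|^4\le12(\|X_0\|^2+\sum_sa_s^2)^2$.

This follows by summing the inequality $\mathbb E\|x+D\|^4\le\|x\|^4+8\|x\|^2a^2+3a^4$, valid for centered $D$ with $\|D\|\le a$.

## B The Limit for Arbitrary Gains

In this appendix $2\le k\le d-2$, and (2) has rate $\rho>0$ on $\mathcal H_{d,k}(\kappa)$. We only use matrices with at most $k$ distinct eigenvalues.

### B.1 One-Step Expectations

**Lemma B.1.** Let $\omega$ be uniform on the unit sphere of $\mathbb R^n$, with $3\le n\le d$. Let $z\ne0$, $\xi\in\mathbb R$, $p\ge0$ and $p'\in[0,1/2]$. Then $z^+=(1-p')z-(\xi+p\langle z,\omega\rangle)\omega$ satisfies
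$$\mathbb E\log\frac{\|z^+\|}{\|z\|}\ge c\min\Big(1,\frac{\xi^2}{\|z\|^2}\Big)-C\big(p'+\min(1,p)\big).$$

*Proof.* Dividing by $(1-p')\|z\|$ reduces the claim to $p'=0$ and $\|z\|=1$. Put $R=(1-\langle z,\omega\rangle^2)^{1/2}$. Then $\|z-r\omega\|\ge R$ for every real $r$, and $\mathbb ER^{-1}<\infty$ because $n\ge3$.

For $p=0$, the left side is a spherical mean of the subharmonic function $\log\|\cdot\|$. It is nondecreasing in $|\xi|$ and equals $\frac{n-2}{2n}\xi^2+O(\xi^4)$ near zero. So it is at least $c\min(1,\xi^2)$.

For $p\le1$, compare with $p=0$, using that $r\mapsto\log\|z-r\omega\|$ is $R^{-1}$-Lipschitz. For $p>1$, use $\mathbb E\log R\ge-C$. ∎

**Lemma B.2.** There are constants $\lambda_*\in(0,1]$ and $D\ge1$, depending only on $d$, such that:

- **Part 1.** $\alpha\lambda_*\le1/2$.
- **Part 2.** $\kappa\rho\le Cm(\kappa)$.
- **Part 3.** $h(\ell+D)\le h(\ell)+D-1$ for $\ell\in[\ell_*,\Lambda]$, where $\ell_*=\log(1/\lambda_*)$.

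*Proof.* For $H=\lambda I$, the expected increment of $\log\|x_t\|$ does not depend on $x_t$. By Fact A.1 it is at most $-\rho$.

**Proof of Part 1.** Take $\lambda=1$. The component orthogonal to $u_t$ is multiplied by $1-\alpha$, so $\log|1-\alpha|\le C$.

**Proof of Part 2.** Let $\lambda\in[1/\kappa,\lambda_*]$. Given $\beta$, the expected increment is at least
$$\log^+(\lambda\beta)-C(\alpha\lambda+\min(1,\lambda\beta)).$$
For $\lambda\beta\le2$ this follows from Lemma B.1. For $\lambda\beta>2$ it follows because the component along $u_t$ grows by a factor at least $\lambda\beta/2$. Hence
$$\rho+\mathbb E\log^+(\lambda\beta)\le C\theta(\lambda). \tag{3}$$
Now take $\lambda=1/\kappa$.

**Proof of Part 3.** For $y\ge0$ we have $\min(1,e^{-D}y)\le e^{-D/2}\min(1,y)+\frac2D\log^+y$. By (3), $\theta(e^{-D}\lambda)\le(e^{-D/2}+C/D)\theta(\lambda)$. This is at most $\theta(\lambda)/e$ for large $D$. ∎

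### B.2 Convergence Forces Slow Motion

Call $H$ *admissible* if
$$H=\mathrm{diag}(\lambda_1,\dots,\lambda_{k-1},\lambda_k,\dots,\lambda_k),\qquad\lambda_0:=\lambda_*\ge\lambda_1\ge\dots\ge\lambda_k\ge1/\kappa.$$
The last eigenvalue has multiplicity at least three.

**Lemma B.3.** There is $C_0\ge1$ such that, for admissible $H$, $i\le k$ and integers $T\ge0$:

- **Part 1.** $\Pr[|(\Pi_T)_{ii}-1|>1/2]\le C_0T\theta(\lambda_i)$.
- **Part 2.** If $T\theta(\lambda_i)\le c_0:=1/(2C_0)$, then $\Pr[|x_{T,i}|\ge|x_{0,i}|/2]\ge1/4$ for every $x_0$.

*Proof.* **Proof of Part 1.** Put $\lambda=\lambda_i$, and let $F$ be spanned by the eigenvectors with eigenvalue above $\lambda$. Then $\dim F^\perp\ge3$. We compare $H$ with $H'=H_F\oplus\lambda I$, which is also admissible. Both have the form $H_F\oplus H_\perp$ with $\|H_\perp\|\le\lambda$.

Decompose $x_t=y_t+z_t$ and $u_t=u_t^F+\varrho_t\omega_t$ along $F\oplus F^\perp$, where $\|\omega_t\|=1$. Normalize $\|z_0\|=1$. Let $\mathcal G$ be generated by all $\beta_t$ and $u_t^F$. Given $\mathcal G$, the $\omega_t$ are independent and uniform. With $\zeta_t=\langle H_\perp z_t,\omega_t\rangle$ and $\xi_t=\beta_t\varrho_t\langle H_Fy_t,u_t^F\rangle$, we have
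$$\begin{aligned}y_{t+1}&=(I-\alpha H_F)y_t-\beta_t\big(\langle H_Fy_t,u_t^F\rangle+\varrho_t\zeta_t\big)u_t^F,\\ z_{t+1}&=(I-\alpha H_\perp)z_t-(\xi_t+\beta_t\varrho_t^2\zeta_t)\omega_t.\end{aligned}$$
Solving the first recursion gives $(\xi_t)_{t<T}=\xi^0+\sum_{s<T}\zeta_sV_s$, with $\mathcal G$-measurable vectors $\xi^0,V_s\in\mathbb R^T$. The vector $V_s$ vanishes in the coordinates $t\le s$ and depends on neither $H_\perp$ nor $x_0$. Also $\xi^0=0$ if $y_0=0$.

Let $\tau$ be the first time $\|z_t-z_0\|>1/2$, and define
$$W=\lambda^2\sum_{s<T}\|V_s\|^2,\qquad\mathcal E=\sum_{t<\tau\wedge T}\xi_t^2,\qquad\Delta=\sum_{t<T}\min(1,\lambda(\alpha+\beta_t)).$$
Note that $\mathbb E\Delta\le T\theta(\lambda)$.

If $\Delta<1/8$, the increments of $z_t$ before $\tau\wedge T$, apart from the terms $\xi_t\omega_t$, have total norm below $1/4$. Then $\tau\le T$ forces $\|\sum_{t<\tau\wedge T}\xi_t\omega_t\|>1/4$. Given $\mathcal G$, this sum is a martingale with predictable coefficients. Stop it just before $\sum\xi_t^2$ exceeds $1$ and apply Chebyshev's inequality. This gives, for every value of $\Delta$,
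$$\Pr[\tau\le T\mid\mathcal G]\le17\,\mathbb E[\min(1,\mathcal E)\mid\mathcal G]+8\Delta. \tag{4}$$

Let $\tilde\zeta_s=\zeta_s$ for $s<\tau$, and $\tilde\zeta_s=\lambda\langle z_0,\omega_s\rangle$ otherwise. Given $\mathcal G$, these are martingale differences bounded by $3\lambda/2$. The vector $X=\xi^0+\sum_{s<T}\tilde\zeta_sV_s$ satisfies $\mathcal E\le\|X\|^2$, with equality if $\tau>T$.

First consider $H'$ with any start. Each $\tilde\zeta_s$ has conditional variance at least $\lambda^2/(4d)$, so $\mathbb E[\|X\|^2\mid\mathcal G]\ge\|\xi^0\|^2+W/(4d)$. We have
$$\begin{aligned}\mathbb E\min(1,W)&\le C\,\mathbb E\min(1,\|X\|^2)\\&\le C\,\mathbb E\min(1,\mathcal E)+CT\theta(\lambda)\\&\le C\,\mathbb E\sum_{t<T}\min(1,\xi_t^2/\|z_t\|^2)+CT\theta(\lambda),\end{aligned}$$
where the first step uses Fact A.2 and the Paley–Zygmund inequality given $\mathcal G$, the second uses (4), and the third uses $\|z_t\|\le3/2$ for $t<\tau$. Lemma B.1 now yields
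$$\mathbb E\log(\|z_T\|/\|z_0\|)\ge c\,\mathbb E\min(1,W)-CT\theta(\lambda).$$
The right side does not depend on the start, so we may sum over consecutive blocks of length $T$. Fact A.1 for $H'$ then gives $\mathbb E\min(1,W)\le CT\theta(\lambda)$.

Now consider $H$ with $x_0=e_i$. The variable $W$ is unchanged and $\xi^0=0$, so $\mathbb E[\mathcal E\mid\mathcal G]\le9W/4$. By (4),
$$\Pr[\tau\le T]\le C\,\mathbb E\min(1,W)+8T\theta(\lambda)\le CT\theta(\lambda).$$

**Proof of Part 2.** Write $x_{T,i}=(\Pi_T)_{ii}x_{0,i}+\sum_{j\ne i}(\Pi_T)_{ij}x_{0,j}$. Negating coordinate $i$ of every $u_t$ preserves the law, fixes the first term, and negates the second. By Part 1, $(\Pi_T)_{ii}\ge1/2$ with probability at least $1/2$. Given the first term, the second does not oppose it with probability at least $1/2$. ∎

### B.3 Amplifiers

**Definition B.4.** Let $0\le j\le k-1$. An *amplifier* for $(\lambda_1,\dots,\lambda_j)$ is a pair $(T,Y)$, with $T\ge1$ an integer and $Y\ge0$ a random variable, such that
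$$|x_{T,i'}|\succeq Y\lambda_i|x_{0,i}|$$
for every admissible $H$ beginning with $\lambda_1,\dots,\lambda_j$, all $i,i'\in\{j+1,\dots,k\}$, and all $x_0$. Its *mass* on an interval $I$ is $\mathsf M(I)=T^{-1}\mathbb E[Y;\log Y\in I]$.

**Lemma B.5.** There are constants $c_1,c_2\in(0,1)$ with the following properties.

- **Part 1.** Let $Y=c_1\beta$ with probability $c_1$, independently of $\beta$, and $Y=0$ otherwise. Then $(1,Y)$ is an amplifier for the empty list.
- **Part 2.** If $(T,Y)$ is an amplifier for $(\lambda_1,\dots,\lambda_j)$ and $\lambda\in[1/\kappa,\lambda_j]$, then $\Pr[\lambda Y\ge2]\le C_0T\theta(\lambda)$.
- **Part 3.** Suppose also that $j\le k-2$, $M\ge m(1/\lambda)$ and $T\lambda M\le2$. Then there is a random variable $Z\in\{0\}\cup[2,\infty)$ with
$$\Pr[Z\ge z]=\frac{c_2}{T\lambda M}\Pr[\lambda Y\ge4z]\qquad(z\ge2).$$
Moreover, for some $T'\le3/(\lambda M)$ and every $n\ge2$, the pair $(nT',Z_1\cdots Z_n/\lambda)$ is an amplifier for $(\lambda_1,\dots,\lambda_j,\lambda)$. Here $Z_1,\dots,Z_n$ are independent copies of $Z$.

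*Proof.* **Proof of Part 1.** For a unit vector $e$, the variable $\langle e,u\rangle u_{i'}$ is bounded by $1$ and has variance
$$\frac{1+2e_{i'}^2}{d(d+2)}-\frac{e_{i'}^2}{d^2}\ge\frac1{d(d+2)}.$$
So it is at distance at least $c_1$ from any given number with probability at least $c_1$. Apply this in (2), given $\beta_0$, with $e=g_0/\|g_0\|$, and use $\|g_0\|\ge\lambda_i|x_{0,i}|$.

**Proof of Part 2.** Complete the list with copies of $\lambda$, take $x_0=e_k$, and apply Part 1 of Lemma B.3.

**Proof of Part 3.** Let $H$ be admissible and begin with $\lambda_1,\dots,\lambda_j,\lambda$. Fix $i,i'\in\{j+1,\dots,k\}$ and put
$$w=\lambda_i|x_{0,i}|,\qquad N=\lfloor c_0/(T\lambda M)\rfloor+1,\qquad T'=NT\le3/(\lambda M).$$
Part 2 of Lemma B.3 applies to both coordinates for all durations up to $(N-1)T$.

Fix $z\ge2$ and let $p=\Pr[\lambda Y\ge4z]$. Call $l\in\{1,\dots,N\}$ a success if $\lambda|x_{lT,i'}|\ge2zw$, and let $\pi$ be the probability of at least one success.

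With probability at least $1/4-\pi$, there is no success before $l$ and $|x_{(l-1)T,i}|\ge|x_{0,i}|/2$. In that event, $l$ is a success with conditional probability at least $p$. Summing over the first success gives $\pi\ge Np(1/4-\pi)$. Part 2 gives $Np\le3C_0$, so $\pi\ge cNp$.

Apply Part 2 of Lemma B.3 from the first success until time $T'$. We obtain
$$\Pr[\lambda|x_{T',i'}|\ge zw]\ge\pi/4\ge c_2p/(T\lambda M).$$
Thus $Z$ exists and $\lambda|x_{T',i'}|\succeq Z\lambda_i|x_{0,i}|$. By the Markov property, we may compose $n$ such bounds along $i\to j+1\to\dots\to j+1\to i'$. ∎

### B.4 The Tower

**Lemma B.6 (Formal version of Lemma 4.2).** There is a constant $\delta\in(0,1)$ such that the following holds. Let $\ell_*\le a<b\le\Lambda$ and $\epsilon\in(0,1]$ satisfy
$$h(\ell)\ge h(a)+\epsilon(\ell-a)\ \text{ on }[a,b],\qquad h(b)\le h(a)+(1+\delta)\epsilon(b-a).$$
Then $\epsilon(b-a)\le C\log^{(k)}\kappa$.

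*Proof.* Put $L=b-a$, $K=\epsilon L$, $M_1=m(e^a)$ and $M=m(e^b)$, so that $M\le M_1e^{(1+\delta)K}$. We may assume that $K$, and hence $L$, exceeds any fixed constant. Part 3 of Lemma B.2 gives $\epsilon L\le L-\lfloor L/D\rfloor$, so $\epsilon\le1-c_3$ with $c_3=1/(2D)$. We will choose $\delta\le c_3/20$.

Say that $\mathcal P_j(A)$ holds if there are an amplifier $(T,Y)$ for some $(\lambda_1,\dots,\lambda_j)$ and an interval $I=[p,p']\subset[a,\,b-\delta L(k-j)/k]$ such that
$$\mathsf M(I)\ge AM,\qquad8e^{-p}\le\lambda_j,\qquad8e^{-p}TM\le2.$$

**Step 1: $\mathcal P_1(e^{\delta K}/3)$ holds.** Apply Part 3 of Lemma B.5 to the amplifier of Part 1, with $\lambda=e^{-a}$ and $M_1$ in place of $M$. This is allowed because $\theta(\lambda)\le3/2$. For $0\le u\le L$, the resulting $Z$ satisfies
$$\begin{aligned}\mathbb E\min(Z,e^u)&\ge\frac c{M_1}\mathbb E[\min(\beta,e^{a+u});\ \beta\ge8e^a/c_1]\\&\ge\frac c{M_1}\big(m(e^{a+u})-m(8e^a/c_1)\big)\\&\ge c\,(e^{\epsilon u}-8/c_1),\end{aligned}$$
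where the first step uses the law of $Z$, the second uses the definition of $m$, and the third uses the hypothesis and the Lipschitz bound on $h$.

Put $s=(1+10\delta)\epsilon\le1-c_3/2$, $U=1/(10\delta\epsilon)\le L$ and $\tilde Z=\min(Z,e^U)$. The identity $z^{1-s}=s(1-s)\int_{\mathbb R}\min(z,e^u)e^{-su}du$ gives
$$\mathbb E\tilde Z^{1-s}\ge s(1-s)\int_0^U\mathbb E\min(Z,e^u)\,e^{-su}du\ge c(1-s)\Big(\frac1{10e\delta}-\frac8{c_1}\Big).$$
Fix $\delta$ so small that the right side is at least $e$.

Tilt the law of $\tilde Z$ by the density proportional to $\tilde Z^{1-s}$. Under the tilted law, $\log\tilde Z\in[\log2,U]$ has some mean $\bar v$ and variance at most $U\bar v$. Let $n=\lfloor(1-2\delta)L/\bar v\rfloor\in[2,2L]$.

A sum of $n$ tilted copies of $\log\tilde Z$ has mean within $U$ of $(1-2\delta)L$ and variance at most $UL=L^2/(10\delta K)$. For large $K$, it lies in $I_0=[(1-3\delta)L,(1-\delta)L]$ with probability at least $1/2$. Undoing the tilt,
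$$\mathbb E\big[\tilde Z_1\cdots\tilde Z_n;\ \log(\tilde Z_1\cdots\tilde Z_n)\in I_0\big]\ge\tfrac12e^ne^{s(1-3\delta)L}\ge\tfrac12e^ne^{(1+2\delta)K}.$$

Since $\tilde Z\le Z$, the pair $(nT',e^a\tilde Z_1\cdots\tilde Z_n)$ is an amplifier. Its mass on $I=a+I_0$ is at least
$$\frac{M_1}{6n}e^ne^{(1+2\delta)K}\ge\frac M3e^{\delta K}.$$
For large $L$ we also have $8e^{-p}\le e^{-a}$ and $8e^{-p}nT'M\le48Le^{-c_3L/2}\le2$.

**Step 2: $\mathcal P_j(A)$ implies $A\le C_4L$.** For $v\in I$, apply Part 2 of Lemma B.5 with $\lambda=2e^{-v}$. Since $\theta(\lambda)\le\lambda M$, we get $\mathsf M([v,v+1])\le2eC_0M$. Cover $I$ by at most $L+1$ such intervals.

**Step 3: for $j\le k-2$ and large $A$, $\mathcal P_j(A)$ implies $\mathcal P_{j+1}(e^{\lfloor c_5A\rfloor})$.** Put $\delta'=\delta/(2k)$ and $n=\lfloor c_5A\rfloor$, with $c_5>0$ a small constant. By Step 2, we can arrange $n\le\delta'L$.

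Cut $I$ into $\lceil n/\delta'\rceil$ equal pieces. One piece lies in $[v,v+\delta'L/n]$, for some $v\in I$, and has mass at least $M\delta'/(2c_5)$. Apply Part 3 of Lemma B.5 with $\lambda=8e^{-v}$; its hypotheses follow from $\mathcal P_j(A)$. For small $c_5$,
$$\mathbb E[Z;\ 2\le Z\le2e^{\delta'L/n}]\ge\frac{c_2\delta'}{8c_5}\ge e^2.$$

Let $\hat p=v+(n-3)\log2$. The amplifier $(nT',Z_1\cdots Z_n/\lambda)$ has mass at least $Me^{2n}/(3n)\ge Me^n$ on $[\hat p,\hat p+\delta'L]$. This interval lies in $[a,p'+\delta L/k]$. Finally, for large $n$,
$$8e^{-\hat p}=2^{3-n}\lambda\le\lambda,\qquad8e^{-\hat p}nT'M\le24n2^{-n}\le2.$$

**Step 4.** Let $A_1=e^{\delta K}/3$ and $A_{j+1}=e^{\lfloor c_5A_j\rfloor}$. Steps 1–3 give $A_{k-1}\le C_4\Lambda$. Taking logarithms $k-1$ times gives $K\le C\log^{(k-1)}\Lambda=C\log^{(k)}\kappa$. ∎

### B.5 Main Result

**Theorem B.7 (Upper bound in Theorem 4.5).** We have $\log(\kappa\rho)\le C\log\Lambda\cdot\log^{(k)}\kappa$.

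*Proof.* Let $\epsilon_i=(1+\delta)^{-i}$, and let $a_i$ be the largest minimizer of $h(\ell)-\epsilon_i\ell$ on $[\ell_*,\Lambda]$. The $a_i$ are nonincreasing, and $a_0=\Lambda$ because $h$ is $1$-Lipschitz.

If $a_{i+1}<a_i$, the two minimizing properties give the hypotheses of Lemma B.6 for $(a,b,\epsilon)=(a_{i+1},a_i,\epsilon_{i+1})$. Hence $h(a_i)-h(a_{i+1})\le C\log^{(k)}\kappa$ for every $i$.

For some $i\le C\log\Lambda$ we have $\epsilon_i\le1/\Lambda$, and then $h(a_i)\le h(\ell_*)+1\le C$. Summing bounds $h(\Lambda)$, and Part 2 of Lemma B.2 finishes the proof. ∎

## C A Gain Law That Attains the Limit

In this appendix $2\le k\le d$, and we use Definition 4.3 with $c_*\le1$. Thus $1\le K\le\log\Lambda$ for large $\kappa$. The constants below do not depend on $c_*$.

### C.1 Definitions

For $w\in[1/\bar\kappa,1]$, put
$$r(w)=r_0+\log w\ge\sqrt\Lambda,\qquad\vartheta(w)=w\,(r_0/r(w))^K,\qquad\psi(w)=K\vartheta(w)/r(w).$$
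For large $\kappa$, both $\vartheta$ and $\psi$ are increasing and $\psi(1)\le1/2$. So the gain law is well defined, and $\Pr[\beta>y]=\psi(\min(1,1/y))$ for $0<y<\bar\kappa$. Moreover,
$$\theta(w)\ge\vartheta(w)/2,\qquad\mathbb E\min(1,w^2\beta^2)\le2\psi(w). \tag{5}$$
The first bound follows from $\alpha=1/2$ and $\int_1^{1/w}\psi(1/y)\,dy=(r_0/r(w))^K-1$. The second follows by integrating $2w^2y\Pr[\beta>y]\le2w\psi(w)$ over $0<y<1/w$.

For $\lambda\in[1/\kappa,1]$ and $1\le B\le\lambda\bar\kappa$, define
$$T(\lambda)=\Big\lceil\frac{20d}{\vartheta(\lambda)}\Big\rceil,\qquad\eta_\lambda(B)=\frac{\psi(\lambda/B)}{\vartheta(\lambda)}=\frac K{r(\lambda)B}\Big(1-\frac{\log B}{r(\lambda)}\Big)^{-K-1}.$$
The function $\eta_\lambda(B)$ is nonincreasing in $\lambda$. Within its domain,
$$\frac{\mathrm d\log\eta_\lambda(B)}{\mathrm d\log B}\in[-1,-3/4],\qquad\eta_\lambda(B)\,\eta_\lambda(B')\le\frac K{r(\lambda)}\eta_\lambda(BB'). \tag{6}$$
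The last inequality comes from $(1-p)(1-p')\ge1-p-p'$.

Fix $H\in\mathcal H_{d,k}(\kappa)$. Grouping its eigenvalues greedily from below gives $k'\le k$ groups with least elements $\lambda_1>\dots>\lambda_{k'}$, where group $j$ lies in $[\lambda_j,2\lambda_j]$. Let $P_j$ project on the eigenspaces of groups $1,\dots,j$. Put $P_0=0$, $\lambda_0=1$ and $J_t=\beta_t\|g_t\|$. The random part of step $t$ has length at most $J_t$.

**Definition C.1 (Noise bound).** We say that $\mathcal N_j(A)$ holds if the following is true for all $\lambda\in[1/\kappa,\lambda_j]$, $B\in[1,\lambda\bar\kappa]$, $N>0$ and $x_0$. Whenever $\sigma\le T(\lambda)$ is a stopping time with $\|P_jx_t\|\le N$ and $\|(I-P_j)g_t\|\le\lambda N$ for $t<\sigma$,
$$\mathbb E\sum_{t<\sigma}\min\Big(1,\frac{J_t^2}{B^2N^2}\Big)\le A\,\eta_\lambda(B).$$

By (5), $\mathcal N_0(42d)$ holds.

### C.2 One Epoch

**Lemma C.2.** Assume $\mathcal N_{j-1}(A)$ with $1\le A\le\Lambda^{1/4}$. Put $\mu=\lambda_j$, $y_t=P_jx_t$ and $Q=100$. Let $N>0$ satisfy $N\ge\|y_0\|$, and let $\sigma\le\infty$ be a stopping time with $\|(I-P_j)g_t\|\le\mu N$ for $t<\sigma$.

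Let $\tau$ be the minimum of $\sigma$, $T(\mu)$ and the first time $\|y_t\|>QN$. Put $X=\mathbf 1\{\tau<\sigma\}\|y_\tau\|/N$. Then, for $1\le B\le\mu\bar\kappa$:

- **Part 1.** $\mathbb E\sum_{t<\tau}\min(1,J_t^2/(BN)^2)\le CA\eta_\mu(B)$.
- **Part 2.** $\Pr[X>2QB]\le CA\eta_\mu(B)$.
- **Part 3.** $\mathbb E\min(X,2Q)\le4/Q$.

*Proof.* By scaling, take $N=1$.

**Proof of Part 1.** For $t<\tau$ we have $\|P_{j-1}x_t\|\le Q$ and $\|(I-P_{j-1})g_t\|\le3Q\mu$. Apply $\mathcal N_{j-1}(A)$ with $\lambda=\mu$ and scale $3Q$.

**Proof of Part 2.** Since $\|y_{t+1}\|\le\|y_t\|+J_t$, the event $X>2QB$ forces $J_{\tau-1}>B$. Now use Part 1.

**Proof of Part 3.** Let $t<\tau$ and $y'=(I-H/2)y_t$. Then $\|y'\|^2\le(1-\mu/2)\|y_t\|^2$ and $\langle y',g_t\rangle\ge\mu\|y_t\|^2/2$. Put $q=1-\vartheta(\mu)/(2d)$. Writing $\mathbb E_t$ for expectation given the past,
$$\begin{aligned}\mathbb E_t[\|y_{t+1}\|^2;J_t\le1]&\le\|y'\|^2-\tfrac2d\langle y',g_t\rangle\,\mathbb E_t[\beta_t;J_t\le1]+\mathbb E_t[J_t^2;J_t\le1]\\&\le(1-\theta(\mu)/d)\|y_t\|^2+Q^2\,\mathbb E_t\min(1,J_t^2)\\&\le q\|y_t\|^2+Q^2\,\mathbb E_t\min(1,J_t^2),\end{aligned}$$
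where the first step averages over $u_t$, the second uses $\mathbb E_t[\mu\beta_t;J_t\le1]\ge\mathbb E\min(1,\mu\beta)-\Pr_t[J_t>1]$, and the third uses (5).

Let $\Omega$ be the event that $J_t\le1$ for all $t<\tau$. We have $Q^2\le q^{-T(\mu)}\le e^{21}$ and $A\eta_\mu(1)\le K\Lambda^{-1/4}=o(1)$. Multiply the last display by $q^{-t-1}\mathbf 1\{J_0,\dots,J_{t-1}\le1\}$ and sum over $t<\tau$. Part 1 gives
$$\mathbb E[q^{-\tau}\|y_\tau\|^2;\Omega]\le1+o(1),\qquad\Pr[\Omega^c]=o(1).$$

If $X>0$, then either $q^{-\tau}\ge Q^2$ or $X>Q$. In both cases $X\le(1+q^{-\tau}X^2)/Q$. Hence $\mathbb E\min(X,2Q)\le2/Q+o(1)$. ∎

### C.3 Adding One Cluster

**Lemma C.3 (Formal version of Lemma 4.4).** There is $C_3\ge1$ such that, for $1\le A\le\Lambda^{1/4}$, $\mathcal N_{j-1}(A)$ implies $\mathcal N_j(e^{C_3KA})$.

*Proof.* Fix $\lambda,B,\sigma$ as in Definition C.1, with scale $1$. Put $\mu=\lambda_j$ and $a=\lambda/\mu\le1$.

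Split the time before $\sigma$ into consecutive epochs of Lemma C.2. An epoch starting at time $t_n<\sigma$ uses the scale $N_n=\max(a,\|P_jx_{t_n}\|)\in[a,1]$. By Part 3, each epoch has $X\le Q$ with conditional probability at least $1/2$. Such an epoch either lasts $T(\mu)$ steps or is the last one. So the number $n_*$ of epochs satisfies
$$\mathbb En_*\le2\big(T(\lambda)/T(\mu)+1\big)\le C\vartheta(\mu)/\vartheta(\lambda). \tag{7}$$

Let $s=C_2KA/r(\mu)$, with $C_2$ chosen below. Then $s\le1/4$ for large $\kappa$. Define
$$\phi(N)=N^{-s}\eta_\mu(B/N),\qquad a\le N\le1.$$
This is well defined because $B/a\le\mu\bar\kappa$. By (6), $\mathrm d\log\phi/\mathrm d\log N\in[1/2,1]$.

Consider an epoch of scale $N$. If another epoch follows, its potential is at most $\phi(a)+\phi(NX)\mathbf 1\{a\le NX\le1\}$. We bound the conditional expectation of the second term.

The range $X\le2Q$ contributes at most
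$$\phi(N)\,\mathbb E[X+\sqrt X;\ X\le2Q]\le(0.04+0.2)\,\phi(N),$$
by Part 3 and Jensen's inequality.

For an integer $i\ge0$, the range $2Qe^i<X\le2Qe^{i+1}$ matters only if $Ne^i\le1$. It then contributes at most
$$CA\,\eta_\mu(e^i)\,\phi(Ne^i)\le\frac{CKA}{r(\mu)}\,e^{-si}\phi(N),$$
where the left side comes from Part 2 and the inequality from (6). The sum over $i$ is at most $(2C/C_2)\phi(N)$. We choose $C_2$ to make this at most $\phi(N)/4$.

Thus the expected next potential, taken as zero if there is no next epoch, is at most $\phi(N)/2+\phi(a)$. Summing over the epochs,
$$\begin{aligned}\mathbb E\sum_n\phi(N_n)&\le2\phi(1)+2\phi(a)\,\mathbb En_*\\&\le Ca^{-s}\eta_\lambda(B)\\&\le Ce^{C_2KA}\eta_\lambda(B),\end{aligned}$$
where the second step uses (7), $\phi(1)\le\eta_\lambda(B)$ and $\phi(a)=a^{-s}\eta_\lambda(B)\vartheta(\lambda)/\vartheta(\mu)$, and the third uses $\log(1/a)\le r(\mu)$.

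By Part 1, applied with $B/N_n$ in place of $B$, epoch $n$ contributes at most $CA\phi(N_n)$ in conditional expectation to $\sum_t\min(1,J_t^2/B^2)$. Finally, $CAe^{C_2KA}\le e^{C_3KA}$ for a suitable $C_3$. ∎

### C.4 Main Result

**Theorem C.4 (Lower bound in Theorem 4.5).** Let $c_*=1/(168dC_3)$. For large $\kappa$, the law of Definition 4.3 has rate at least $c(\sqrt\Lambda/2)^K/\kappa$ on $\mathcal H_{d,k}(\kappa)$.

*Proof.* Put $A_0=42d$ and $A_j=(\log^{(k-j)}\kappa)^{1/4}$ for $1\le j\le k-1$. The choice of $c_*$ gives $e^{C_3KA_0}=A_1$. For $1\le j\le k-2$, write $\ell=\log^{(k-j)}\kappa$. Since $K\le\log\ell$, we have $e^{C_3KA_j}\le e^{\ell/4}=A_{j+1}$ for large $\kappa$. By induction, Lemma C.3 gives $\mathcal N_{k'-1}(\Lambda^{1/4})$.

Now apply Lemma C.2 with $j=k'$, $\mu=\lambda_{k'}$, $\sigma=\infty$ and $N=\|x_0\|$. Then $X=\|x_\tau\|/\|x_0\|\le2Q\bar\kappa$. Since $\mu\bar\kappa\ge e^{\sqrt\Lambda}$, Part 2 and (6) give
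$$\mathbb E\log^+\frac X{2Q}\le CK\Lambda^{-1/4}\int_0^{2\Lambda}e^{-\frac34\min(v,\sqrt\Lambda)}\,dv=o(1).$$
Part 3 and Jensen's inequality then give
$$\mathbb E\log\max(X,1/Q)\le\log(5/Q)+o(1)\le-2.$$

Run such epochs consecutively, with starting times $t_n$. If an iterate is zero, there is nothing to prove. Otherwise, the strong law for bounded martingale differences gives $\limsup n^{-1}\log\|x_{t_n}\|\le-2$ almost surely.

For $t_n\le t<t_{n+1}$ we have $\|x_t\|\le Q\|x_{t_n}\|$ and $t\le(n+1)T(\mu)$. Hence the rate is at least
$$\frac2{T(\mu)}\ge c\,\vartheta(1/\kappa)=\frac c\kappa\Big(\frac{r_0}{2\sqrt\Lambda}\Big)^K\ge\frac c\kappa\Big(\frac{\sqrt\Lambda}2\Big)^K.\qquad∎$$
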